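\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ler}{\mathsf{L}}
\newcommand{\divg}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{On SDEs with Navier--Stokes drift: non-uniqueness in law under a smooth force, and the optimal increment exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Xi proved that Brownian motion with a Leray--Hopf drift generates a unique flow, defined for almost every starting point. We construct a Leray--Hopf solution of the three-dimensional Navier--Stokes equations for which the SDE started at the origin has two strong solutions with mutually singular laws. The solution is driven by a force that is smooth up to the initial time, and its initial datum lies in $H^\alpha$ for every $\alpha<1/2$. Both strong solutions are limits of smooth approximations, and their densities are different fundamental solutions of the same parabolic equation. We also show that the exponent $1/4$ in the increment estimate of Liu and Xi cannot be raised uniformly over smooth unforced solutions of bounded energy.

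\medskip
\textit{MSC2020 subject classifications: 60H10, 35Q30, 35K08}
\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion in $\R^3$ and let $\{\mathcal F_t\}$ be its completed filtration. We consider the equation
\begin{equation}\label{SDE}
dX_t=u(t,X_t)\,dt+dB_t,
\end{equation}
whose drift solves the Navier--Stokes equations on $\R^3$ with a fixed viscosity $\nu>0$,
\begin{equation}\label{NS}
\partial_tu+u\cdot\nabla u+\nabla P=\nu\Delta u+f,\qquad \divg u=0 .
\end{equation}
Liu and Xi \cite[Theorem 3.8]{LX} obtained a unique almost everywhere stochastic flow, as the limit of smooth approximations, for a class of divergence-free drifts containing $L^2(0,T;H^1)$. They point to Leray--Hopf solutions as an example of particular interest. They also note that their theorem hides a null set of starting points and does not give uniqueness for the associated parabolic equation. We show that even the law of the particle can be undetermined at such a point.

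\begin{defn}
A \emph{smooth force} is a field $f\in C^\infty([0,\infty)\times\R^3)$ that vanishes for $t\ge1$ and satisfies $\sup_{t\ge0}\|\partial_t^jf(t)\|_{H^m}<\infty$ for all $j,m\ge0$. A \emph{smooth solution} of \eqref{NS} is one that belongs to $C^\infty([0,\infty);H^m)$ for all $m$.
\end{defn}

\begin{thm}\label{main}
For every $\nu>0$ there are a smooth force $f$ and a Leray--Hopf solution $u$ of \eqref{NS} with the following properties.
\begin{description}
\item[(i)] $u$ is smooth for $t>0$ and satisfies the energy equality. It belongs to $C([0,\infty);H^\alpha)\cap L^2(0,\infty;H^{1+\alpha})$ for all $\alpha<\frac12$, and to $L^l(0,\infty;L^q)$ whenever $l\ge1$, $2\le q\le\infty$ and $\frac2l+\frac3q>1$.
\item[(ii)] Equation \eqref{SDE} with $X_0=0$ has two strong solutions $X^{\rm e}$ and $X^{\rm o}$. There are deterministic sequences $t_j,r_j\downarrow0$ such that, almost surely,
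\[
|X^{\rm e}_{t_j}|<r_j<|X^{\rm o}_{t_j}|\qquad\text{for all large }j .
\]
In particular, their laws on $C([0,T];\R^3)$ are mutually singular for every $T>0$.
\item[(iii)] There are smooth solutions $u_n$ with smooth forces $f_n$ such that $u_n\to u$ in the spaces of \textup{(i)} and $f_n\to f$ with all derivatives. The corresponding solutions $X^{(n)}$ of \eqref{SDE} from the origin converge uniformly, almost surely, to $X^{\rm e}$ along even $n$ and to $X^{\rm o}$ along odd $n$.
\end{description}
\end{thm}

It follows that the parabolic equation with drift $u$ has two fundamental solutions with pole at $(0,0)$; see Corollary \ref{fund}. The force can be made as small as we wish in any one of its norms. We have not been able to remove it.

Our second result concerns the unforced equations. The argument of \cite{LX} rests on the conditional increment control
\begin{equation}\label{CIC}
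\E\big[|\E(X_t|\mathcal F_s)-X_s|^p\big]\le A_{p,h}|t-s|^{ph},\qquad 0\le s<t\le1 .
\end{equation}
For smooth unforced solutions with $\|u(0)\|_2\le1$, \cite[Proposition 3.3]{LX} gives \eqref{CIC} with $h=\frac14-\frac3{4p}$ and a constant independent of $u$. In Theorem \ref{second} we find such solutions, and arbitrarily small times $t$, with
\[
|\E X_t-X_0|\ge c\,t^{1/4}|\log t|^{-3/2}.
\]
So no $h>\frac14$ is possible with a uniform constant. The Navier--Stokes equations give no better exponent than the energy bound alone.

Krylov and R\"ockner \cite{KR} proved strong well-posedness for drifts in $L^l_tL^q_x$ with $\frac2l+\frac3q<1$. In the supercritical range, Silvestre, Vicol and Zlato\v s \cite{SVZ} found divergence-free drifts for which solutions of the parabolic equation lose continuity. Zhao \cite[Theorem 5.1]{Z} found one for which uniqueness in law fails at the origin, and Albritton and Dong \cite{AD} gave sharp examples for bounds on fundamental solutions. These drifts are chosen freely. L\"u, R\"ockner and Zhu \cite{LRZ} used convex integration to obtain non-unique stochastic trajectories for weak solutions of the Euler and Navier--Stokes equations outside the Leray--Hopf class. Hess-Childs and Rowan \cite{HR} and Luo and Zhao \cite{LZ} constructed divergence-free drifts with no strong solution, but in their examples the law is unique.

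For Leray solutions, Zhang and Zhao \cite{ZZ} constructed weak solutions of \eqref{SDE} from every point. In the unforced case, Galeati \cite{G} proved pathwise uniqueness from almost every point, and from every point if $u(0)\in H^{1/2}$. He conjectured that this last assumption is unnecessary. Theorem \ref{main} shows that the conjectured statement fails, even for uniqueness in law, once a smooth force is allowed. An example of this kind has to be supercritical, because divergence-free drifts in $L^\infty_tBMO^{-1}_x$ give H\"older continuous solutions of the parabolic equation \cite{SSSZ}. In particular the non-unique Leray--Hopf solutions of \cite{HQSZ}, which lie in $L^\infty_tL^{3,\infty}_x$, cannot serve here.

In Section 2 we build $u$ from thin jets through the origin. They point alternately along $e_3$ and $e_1$, and the thinner ones act first. A particle on the axis of one jet is thrown far enough to miss the next. A particle that misses a jet hardly moves, so on the scale of the next jet it sits on the axis. Thus a particle is hit by every second jet, and there are two ways for this to happen.

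The difficulty is to solve \eqref{NS} up to a smooth error, although the Reynolds numbers of the jets tend to infinity and each jet passes through the next. We correct the low frequencies of the initial datum so that each jet, with everything it generates, becomes negligible to all orders before the next one acts. Section 3 is independent of this construction and uses vortex rings.

Several ideas are borrowed. Even and odd scales produce two limits in the work of Colombo, Crippa and Sorella \cite{CCS} and of Coiculescu and Palasek \cite{CP}. Large Navier--Stokes solutions that vary slowly in one direction were treated in analytic norms by Chemin, Gallagher and Paicu \cite{CGP}. C\'ordoba and Mart\'inez-Zoroa \cite{CM} build singular flows layer by layer and place the errors in a force. Our choice of the initial correction is a form of the Lyapunov--Perron method.

\section{Non-uniqueness in law}

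In this section, $C$ and $c$ depend only on $\nu$ and on three fixed profiles $\psi,\varphi,\chi$. The index $k$ runs over $k\ge k_0$, where $k_0$ is large in terms of these constants. We write $F(x)=\int\hat F(\xi)e^{ix\cdot\xi}d\xi$ and call the support of $\hat F$ the spectrum of $F$. For $y\in\R^3$ we put $y_\perp=(y_1,y_2)$. Set
\[
a_k=e^{\sqrt k},\quad \delta_k=e^{-a_k},\quad D_k=k^8\delta_{k-1},\quad M_k=D_k/\delta_k^2,\quad \tau_k=e^{k^{23}},\quad T_k=\tau_k\delta_k^2 .
\]
The $k$-th jet will have width $\delta_k$ and speed $M_k$. It displaces particles by about $D_k$ and is switched off by time $T_k$. Since $a_k-2a_{k-1}+a_{k-2}\sim a_k/(4k)$, for large $k$ we have
\begin{equation}\label{scales}
\delta_k/\delta_{k-1}\le\delta_kM_{k-1}\le e^{-a_k/(5k)} .
\end{equation}
The right side is eventually smaller than any fixed negative power of $\tau_{k+1}$. On the other hand, $\tau_k$ and $D_k/\delta_k$ are of size $\delta_k^{-o(1)}$.

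Fix a nonzero $\psi\in C_c^\infty(1,2)$ with $\psi\ge0$. The cross-section of each jet is
\[
U(s,z)=\int_{\R^2}\psi(|\xi|)\,\xi_1\sin(z\cdot\xi)\,e^{-\nu s|\xi|^2}d\xi,\qquad z\in\R^2 .
\]
It solves $\partial_sU=\nu\Delta U$, it has $\partial_1U(0,0)>0$, and
\begin{equation}\label{Udecay}
|U(s,z)|+|\nabla U(s,z)|\le Ce^{-\nu s/2}(1+|z|)^{-10}.
\end{equation}

Let $O_k$ be the identity for even $k$ and the exchange of $x_1$ and $x_3$ for odd $k$. Put $A_k=O_k\operatorname{diag}(\delta_k,\delta_k,D_k)$. The \emph{level $k$ form} of a velocity field $v$ is the field $V$ defined by
\[
v(t,x)=\delta_k^{-2}A_kV(s,y),\qquad t=\delta_k^2s,\quad x=A_ky .
\]

\subsection{A single jet}

Here $k$ is fixed and omitted from the notation. We put
\[
\eps=\delta/D,\quad S=k^{11},\quad \sigma=a_k/k^{10},\quad \lambda=\tau^{20},\quad \rho=\tau^{-1/3},\quad \mu=\nu\rho^2 .
\]
Then $1\le\sigma\le\tau$, $\eps\le\tau^{-20}$ and $e^{-\sigma S}=\delta^k$.

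Let $\Ler$ be the Leray projection and let $\mathcal N(v)=\partial_tv-\nu\Delta v+\Ler(v\cdot\nabla v)$. If $V$ is the level $k$ form of $v$, then $\mathcal N(v)=\delta^{-4}A\,\mathcal N_\eps(V)$, where
\[
\mathcal N_\eps(V)=\partial_sV-\nu\Delta_\eps V+\Ler_\eps(V\cdot\nabla V),\qquad \Delta_\eps=\partial_1^2+\partial_2^2+\eps^2\partial_3^2,
\]
\[
\widehat{\Ler_\eps F}=\hat F-\frac{(\xi_\perp,\eps^2\xi_3)}{|\xi_\perp|^2+\eps^2\xi_3^2}\;\xi\cdot\hat F .
\]
This symbol is an orthogonal projection for the norm $|F|_\eps=(\eps^2|F_\perp|^2+|F_3|^2)^{1/2}=|AF|/D$. That bounds the third component of $\widehat{\Ler_\eps F}$ by $|\hat F|$, and the formula bounds the other two. We get
\begin{equation}\label{symbol}
|\widehat{\Ler_\eps F}|_\eps\le|\hat F|_\eps,\qquad |\widehat{\Ler_\eps F}|\le\Big(2+\frac{|\xi_3|}{|\xi_\perp|}\Big)|\hat F| .
\end{equation}
We use the norms
\[
[F]_{q,p}=\big\|e^{|\xi_\perp|+\sigma|\xi_3|}\hat F\big\|_{L^q(d\xi_3;L^p(d\xi_\perp))},\qquad
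\|F\|_*=[F]_{2,1}+[F_3]_{2,4}+\eps[F_\perp]_{2,4},
\]
and write $\|\nabla F\|_*=\sum_i\|\partial_iF\|_*$. The weight is submultiplicative, so Young's inequality gives
\begin{equation}\label{young}
[FG]_{2,p}\le[F]_{1,1}[G]_{2,p},\qquad [FG]_{2,p}\le[F]_{1,p}[G]_{2,1}.
\end{equation}
In particular $\|F\cdot\nabla G\|_*\le C[F]_{1,1}\|\nabla G\|_*$. Interpolation between $L^1$ and $L^4$ gives
\begin{equation}\label{L2}
\big\|e^{|\xi_\perp|+\sigma|\xi_3|}|\hat F|_\eps\big\|_{L^2}\le C\|F\|_* .
\end{equation}

Let $\Pi$ restrict the spectrum to $Q=\{|\xi_\perp|\le\tau,\ |\xi_3|\le S\}$, and let $\Pi_0$ restrict it to $\{|\xi_\perp|^2+\eps^2\xi_3^2\le\rho^2\}$. Since $|\xi_\perp|^{-1}\in L^{4/3}_{\rm loc}(\R^2)$, it follows from \eqref{symbol} and H\"older's inequality that
\begin{equation}\label{proj}
\|\Pi\Ler_\eps F\|_*\le CS\|F\|_*,\qquad \|\Pi_0\Pi\Ler_\eps F\|_*\le CS\rho^{1/2}[F]_{2,\infty}.
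\end{equation}
Let $\mathcal X$ be the Banach space of real divergence-free fields with spectrum in $Q$ and finite norm $\|\cdot\|_*$. For $W\in\mathcal X$,
\begin{equation}\label{bern}
[W]_{1,1}\le CS^{1/2}\|W\|_*,\qquad \|\nabla W\|_*\le C\tau\|W\|_* .
\end{equation}
For time dependent fields we set $\tn W=\sup_{0\le s\le\tau}e^{\mu s}\|W(s)\|_*$.

Fix a real function $\varphi$ on $\R$ with $\hat\varphi\in C_c^\infty(-1,1)$ and $\varphi(0)=1$. The jet is the divergence-free field
\[
J(s,y)=\Big(-\lambda^{-1}\varphi'(y_3/\lambda)\,\nabla\Delta^{-1}U(s,y_\perp),\ \ \varphi(y_3/\lambda)\,U(s,y_\perp)\Big).
\]
Its spectrum lies in $\{1\le|\xi_\perp|\le2,\ |\xi_3|\le1/\lambda\}$. On this set the weight is bounded and $|\hat J_3|+\lambda|\hat J_\perp|\le C\lambda e^{-\nu s}$. Hence, for $1\le p\le\infty$,
\begin{equation}\label{Jbounds}
\begin{aligned}
[J]_{1,p}+[\nabla J]_{1,p}+\lambda[J_\perp]_{1,p}&\le Ce^{-\nu s},\\
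\|J\|_*+\|\nabla J\|_*+\lambda\|\partial_3J\|_*+\lambda^2\|\partial_3^2J\|_*&\le C\lambda^{1/2}e^{-\nu s}.
\end{aligned}
\end{equation}

We first solve the equation linearized at $J$. The initial value is left free at low frequencies, and this is what makes the solution decay. Write $\mathcal AW=\Pi\Ler_\eps(J\cdot\nabla W+W\cdot\nabla J)$.

\begin{lem}\label{linear}
There is a linear operator $\mathcal G$ on $C([0,\tau];\mathcal X)$ such that $W=\mathcal GG$ satisfies
\[
\partial_sW-\nu\Delta_\eps W+\mathcal AW=G,\qquad W(0)=\Pi_0W(0),\qquad \tn W\le\tau^2\tn G .
\]
\end{lem}

\begin{proof}
Write $J\cdot\nabla W=J_\perp\cdot\nabla_\perp W+J_3\partial_3W$. By \eqref{young} and \eqref{Jbounds}, for all $1\le p\le\infty$,
\[
[J\cdot\nabla W+W\cdot\nabla J]_{2,p}\le C(\tau/\lambda+S+1)e^{-\nu s}[W]_{2,1}.
\]
So \eqref{proj} gives, with $\beta(s)=CS^2e^{-\nu s}$,
\[
\|\mathcal AW\|_*\le\beta(s)\|W\|_*,\qquad \|\Pi_0\mathcal AW\|_*\le\rho^{1/2}\beta(s)\|W\|_* .
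\]
Define
\[
I[G](s)=\int_0^se^{\nu(s-s')\Delta_\eps}(1-\Pi_0)G(s')\,ds'-\int_s^\tau e^{\nu(s-s')\Delta_\eps}\Pi_0G(s')\,ds' .
\]
In both integrals the Fourier multiplier is at most $e^{-\mu(s-s')}$. Thus $\tn{I[G]}\le\tau\tn G$. Also $(\partial_s-\nu\Delta_\eps)I[G]=G$, and $I[G](0)$ lies in the range of $\Pi_0$. It therefore suffices to solve $W=I[G]-I[\mathcal AW]$.

Let $\Lambda(s)=\exp(4\int_0^s\beta)$. Then $1\le\Lambda\le e^{Ck^{22}}\le\tau^{1/6}=\rho^{-1/2}$. If $e^{\mu s}\|W(s)\|_*\le\Lambda(s)$ for all $s$, then
\[
e^{\mu s}\|I[\mathcal AW](s)\|_*\le\int_0^s\beta\Lambda+\rho^{1/2}\int_s^\tau\beta\Lambda\le\frac{\Lambda(s)}4+\frac14\le\frac{\Lambda(s)}2 .
\]
So $I\mathcal A$ has norm at most $\frac12$ for the norm $\sup_s\Lambda^{-1}e^{\mu s}\|W\|_*$. The Neumann series gives a solution with $\tn W\le2\tau^{7/6}\tn G$.
\end{proof}

Next we insert the jet into a weak ambient flow. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$, and put $\chi_\tau(s)=\chi(s/\tau)$.

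\begin{lem}\label{nonlinear}
Let $V\in C^\infty([0,\tau];L^2)$ be real and divergence-free, with spectrum in a fixed bounded set. Suppose that on $[0,\tau]$
\begin{equation}\label{ambient}
[V_\perp]_{1,1}+[\nabla V_\perp]_{1,1}+\eps^{-1}\big([V_3]_{1,1}+[\nabla V_3]_{1,1}\big)\le\lambda^{-1}.
\end{equation}
Then there is $W\in C^\infty([0,\tau];\mathcal X)$ with $W(0)=\Pi_0W(0)$ and $\tn W\le\tau^{-6}$ such that $Z=J+W$ solves
\begin{equation}\label{trunc}
\partial_sZ-\nu\Delta_\eps Z+\Pi\Ler_\eps H=0,\qquad H=V\cdot\nabla Z+Z\cdot\nabla V+Z\cdot\nabla Z .
\end{equation}
Moreover, the residual $\mathcal R=\mathcal N_\eps(V+\chi_\tau Z)-\mathcal N_\eps(V)$ satisfies $\big\||\mathcal R|_\eps\big\|_{L^2}\le C\tau^{11}\delta^k$ on $[0,\tau]$.
\end{lem}

\begin{proof}
Since $[F]_{2,4}\le\eps^{-1}\|F\|_*$, the bounds \eqref{young} and \eqref{ambient} give
\[
\|F\cdot\nabla V\|_*\le C\lambda^{-1}\|F\|_*,\qquad \|V\cdot\nabla F\|_*\le C\lambda^{-1}\|\nabla F\|_* .
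\]
We have $(\partial_s-\nu\Delta_\eps)J=-\nu\eps^2\partial_3^2J$. So \eqref{trunc} holds if $W$ is a fixed point of
\[
\Psi(W)=\mathcal G\,\Pi\Ler_\eps\big(F_0-V\cdot\nabla W-W\cdot\nabla V-W\cdot\nabla W\big),
\]
where
\[
F_0=\nu\eps^2\partial_3^2J-J_\perp\cdot\nabla_\perp J-J_3\partial_3J-V\cdot\nabla J-J\cdot\nabla V .
\]
By \eqref{Jbounds}, $\tn{F_0}\le C\lambda^{-1/2}=C\tau^{-10}$. By \eqref{bern}, $\|W\cdot\nabla W'\|_*\le\tau^2\|W\|_*\|W'\|_*$ for $W,W'\in\mathcal X$. The operator $\mathcal G\Pi\Ler_\eps$ has norm at most $\tau^3$. Hence
\[
\tn{\Psi(W)}\le C\tau^3\big(\tau^{-10}+\tau^{-19}\tn W+\tau^2\tn W^2\big).
\]
Thus $\Psi$ maps the ball $\tn W\le\tau^{-6}$ into itself, and the same estimates give it the Lipschitz constant $C\tau^{-1}$ there. Its fixed point solves an ordinary differential equation in $\mathcal X$ with a smooth right side, so it is smooth in $s$.

By \eqref{trunc},
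\[
\mathcal R=\chi_\tau(1-\Pi)\Ler_\eps H+\chi_\tau'Z+(\chi_\tau^2-\chi_\tau)\Ler_\eps(Z\cdot\nabla Z).
\]
We have $[Z]_{1,1}\le C$ and $\|Z\|_*\le C\tau^{10}e^{-\mu s}$, and therefore $\|H\|_*+\|Z\cdot\nabla Z\|_*\le C\tau^{11}e^{-\mu s}$. Outside $Q$ the weight is at least $\min(e^\tau,e^{\sigma S})$. The last two terms of $\mathcal R$ vanish for $s\le\tau/2$. So \eqref{symbol} and \eqref{L2} give
\[
\big\||\mathcal R|_\eps\big\|_{L^2}\le C\tau^{11}\big(e^{-\tau}+e^{-\sigma S}+e^{-\nu\tau^{1/3}/2}\big)\le C\tau^{11}\delta^k .\qedhere
\]
\end{proof}

\subsection{Construction of the drift}

We add the jets one at a time, from the widest to the thinnest. Put $u_k=\sum_{j=k_0}^kw_j$, with $u_k=0$ for $k<k_0$, and let $g_k=\mathcal N(u_k)-\mathcal N(u_{k-1})$. Frequencies in the original variables are denoted by $\zeta$.

\begin{prop}\label{layers}
There are real divergence-free fields $w_k\in C^\infty([0,\infty);L^2)$, vanishing for $t\ge T_k$, with the following properties.
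\begin{description}
\item[(1)] The spectrum of $w_k(t)$ lies in $\{|\zeta|\le2\tau_k/\delta_k\}$, and that of $w_k(0)$ lies in $\{|\zeta|\le3/\delta_k\}$.
\item[(2)] $\|\hat w_k(t)\|_{1}\le CM_k$, $\ \|w_k(t)\|_2\le\delta_k^{1/2-o(1)}$ and $\int_0^\infty\|w_k\|_\infty\,dt\le CD_k$.
\item[(3)] For $0\le s\le\tau_k$ and $|y_3|\le\tau_k$, the level $k$ form of $u_k$ equals $U(s,y_\perp)e_3+E_k(s,y)$, where $|E_k|+|\nabla E_k|\le\tau_k^{-3}$.
\item[(4)] $\|g_k(t)\|_2\le\delta_k^{k-4}$ for all $t\geq0$.
\end{description}
\end{prop}

\begin{proof}
We argue by induction. Let $V$ be the level $k$ form of $u_{k-1}$.

Step 1: Assume that $V$ satisfies \eqref{ambient}, and take $Z=J+W$ from Lemma \ref{nonlinear}. Let $\tilde w_k$ and $w_k$ be the fields with level $k$ forms $Z$ and $\chi_\tau Z$. On $[0,T_k]$, equation \eqref{trunc} reads
\begin{equation}\label{phys}
\partial_t\tilde w_k-\nu\Delta\tilde w_k=-\Pi^k\Ler\divg\big(u_{k-1}\otimes\tilde w_k+\tilde w_k\otimes u_{k-1}+\tilde w_k\otimes\tilde w_k\big),
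\end{equation}
where $\Pi^k$ restricts the spectrum to a subset of $\{|\zeta|\le2\tau_k/\delta_k\}$.

Property (1) follows from $\delta^2|\zeta|^2=|\xi_\perp|^2+\eps^2\xi_3^2$ and $W(0)=\Pi_0W(0)$. By \eqref{bern}, $[W]_{1,1}+[\nabla W]_{1,1}\le\tau^{-4}$. Hence $\|\hat w_k\|_1\le M_k(Ce^{-\nu s}+\tau^{-4})$, which gives the first and third bounds in (2). A change of variables gives
\[
\|w_k\|_2\le\delta^{-1}D^{3/2}\big\||Z|_\eps\big\|_2\le C\delta^{-1}D^{3/2}\tau^{10},\qquad
\|g_k\|_2=\delta^{-3}D^{3/2}\big\||\mathcal R|_\eps\big\|_2 .
\]
This proves the rest of (2), and (4). Finally,
\[
E_k=V+\chi_\tau W+\chi_\tau(J_\perp,0)+\big(\chi_\tau\varphi(y_3/\lambda)-1\big)Ue_3 .
\]
On $\{|y_3|\le\tau\}$ its $C^1$ norm in $y$ is at most $C(\tau^{-4}+\tau/\lambda+e^{-\nu\tau/4})$, which gives (3). The constants in this step do not depend on the earlier levels.

Step 2: We verify \eqref{ambient}, which is trivial for $k=k_0$. Put
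\[
r=3\sigma D_k=3a_k\delta_{k-1}/k^2,\qquad \|v\|_{(r)}=\int e^{r|\zeta|}|\hat v(\zeta)|\,d\zeta .
\]
Since $|\xi|\le D_k|\zeta|$, we have $(1+|\xi|)e^{|\xi_\perp|+\sigma|\xi_3|}\le e^{r|\zeta|}$. The components of $V_\perp$ and of $\eps^{-1}V_3$ are components of $\delta_ku_{k-1}$. So the left side of \eqref{ambient} is at most $C\delta_k\|u_{k-1}(t)\|_{(r)}$, and we need to bound this only for $t\le T_k$.

By \eqref{scales}, $2r\tau_{k-2}/\delta_{k-2}\le1$. So (1) and (2) give
\[
\sup_t\|u_{k-2}(t)\|_{(r)}+\|w_{k-1}(0)\|_{(r)}\le\bar M:=CM_{k-1}e^{9a_k/k^2},
\]
and $\delta_k\bar M\le e^{-a_k/(6k)}$ by \eqref{scales}. Since $T_k\le T_{k-1}/2$, we have $w_{k-1}=\tilde w_{k-1}$ on $[0,T_k]$. Duhamel's formula for \eqref{phys} at level $k-1$ gives, on this interval,
\[
\|w_{k-1}(t)\|_{(r)}\le\bar M+\frac{C\tau_{k-1}}{\delta_{k-1}}\int_0^t\big(\bar M+\|w_{k-1}\|_{(r)}\big)\|w_{k-1}\|_{(r)}\,dt' .
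\]
The quantity $T_k\tau_{k-1}\delta_{k-1}^{-1}\bar M\le\tau_k^2e^{-a_k/(6k)}$ is small. A continuity argument therefore gives $\|w_{k-1}\|_{(r)}\le2\bar M$ on $[0,T_k]$. So the left side of \eqref{ambient} is at most $Ce^{-a_k/(6k)}\le\tau_k^{-20}$.
\end{proof}

\begin{prop}\label{drift}
The series $f=\sum g_k$ converges, in all the norms of Definition 1.1, to a smooth force. The series $u=\sum w_k$ converges in all the spaces of Theorem \ref{main}\textup{(i)} to a Leray--Hopf solution of \eqref{NS}, which is smooth for $t>0$ and satisfies the energy equality.
\end{prop}

\begin{proof}
For each $j$ there are $C_j$ and $N_j$, independent of $k$ and $k_0$, such that
\[
\sup_{t\le T_k}\|\partial_t^j\tilde w_k\|_2+\sup_{t\geq0}\|\partial_t^ju_k\|_2\le C_j\delta_k^{-N_j}.
\]
We prove this by induction on $j$, for all $k$ at once. The case $j=0$ was shown above. All the fields involved have spectrum in $\{|\zeta|\le\delta_k^{-2}\}$. So, by Bernstein's inequality, a space derivative or a product costs a fixed power of $\delta_k^{-1}$. Differentiating \eqref{phys} $j$ times then bounds $\partial_t^{j+1}\tilde w_k$. Each derivative of the cutoff costs at most $\delta_k^{-2}$, and $u_k$ has at most $k$ terms, so $\partial_t^{j+1}u_k$ is bounded in the same way.

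After enlarging the constants, we also have $\|\partial_t^jg_k\|_2\le C_j\delta_k^{-N_j}$. The spectrum of $g_k$ lies in $\{|\zeta|\le\delta_k^{-2}\}$ as well. By (4) and the Landau--Kolmogorov inequality on the half line,
\[
\sup_t\|\partial_t^jg_k\|_{H^m}\le C_{j,m}\delta_k^{-2m}\sup_t\|g_k\|_2^{1/2}\sup_t\|\partial_t^{2j}g_k\|_2^{1/2}\le C_{j,m}\,\delta_k^{(k-4-N_{2j})/2-2m}.
\]
This is summable for all $j$ and $m$, and the sum tends to $0$ as $k_0\to\infty$. So $f$ is a smooth force, and it is the limit of $f_n=\mathcal N(u_n)$.

By (1), (2) and interpolation, for $\alpha\ge0$ and $q\ge2$,
\[
\|w_k\|_{L^\infty H^\alpha}+\|w_k\|_{L^2H^{1+\alpha}}\le\delta_k^{\frac12-\alpha-o(1)},\qquad
\|w_k\|_{L^lL^q}\le\delta_k^{\frac2l+\frac3q-1-o(1)} .
\]
This gives the convergence of $u_n$. Each $u_n$ is a smooth solution of \eqref{NS} with force $f_n$. The equation and the energy equality pass to the limit in $C_tL^2\cap L^2_tH^1$. For each $t>0$, only finitely many $w_k$ are nonzero on $[t,\infty)$, so $u$ is smooth there.
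\end{proof}

\subsection{Two strong solutions}

The process $B^k_s=\delta_k^{-1}O_kB_{\delta_k^2s}$ is a standard Brownian motion. Up to a small error, the $k$-th jet displaces a particle with rescaled transversal position $z$ by $D_k\Phi_k(z)$, where
\[
\Phi_k(z)=\int_0^\infty U(s,z+B^k_{s,\perp})\,ds,\qquad z\in\R^2 .
\]
By \eqref{Udecay}, $\Phi_k$ is Lipschitz with a deterministic constant $C$. We need to know that $\Phi_k(0)$ is rarely small.

\begin{lem}\label{smallball}
For small $\kappa>0$ we have $\PP(|\Phi_k(0)|\le\kappa)\le C\kappa^{1/2}$.
\end{lem}

\begin{proof}
Choose $c_0>0$ with $\partial_1U\ge c_0$ for $s\le c_0$ and $|z|\le2c_0$. Let $r=\kappa^{1/3}\le c_0$, and let $\gamma$ be the tent function supported on $[0,r]$ with slopes $\pm r^{-1/2}$. Then
\[
B^k_{s,\perp}=\tilde B_s+N\gamma(s)e_1,
\]
where $N=\int\gamma'\,dB^k_{s,1}$ is standard normal and independent of $\tilde B$. Outside an event of probability $Ce^{-c/r}$ we have $\sup_{[0,r]}|\tilde B|\le c_0$ and $|N|\le2c_0r^{-1/2}$. For such $\tilde B$, and on this interval of values of $N$, the derivative of $\Phi_k(0)$ in $N$ is at least $c_0\int\gamma=c_0r^{3/2}/4$. Conditioning on $\tilde B$ gives the bound $C\kappa r^{-3/2}+Ce^{-c/r}\le C\kappa^{1/2}$.
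\end{proof}

Let $\Omega_k$ be the event that
\[
|\Phi_k(0)|\ge k^{-4}\qquad\text{and}\qquad|B^k_s|\le k(s^{1/4}+s)\quad\text{for all }s\ge0 .
\]
The variable $\sup_s|B_s|/(s^{1/4}+s)$ has a finite second moment. So Lemma \ref{smallball} gives $\PP(\Omega_k^c)\le Ck^{-2}$. On $\Omega_k$, the bound \eqref{Udecay} and the inequality $1+|z|\le(1+|z'|)(1+|z-z'|)$ give
\begin{equation}\label{far}
|U(s,z')|+|\nabla U(s,z')|\le Ck^{-20}e^{-\nu s/4}\qquad\text{if }|z|\ge k^3,\ \ |z'-z-B^k_{s,\perp}|\le2 .
\end{equation}

Let $X^{(n)}$ solve \eqref{SDE} with the bounded Lipschitz drift $u_n$ and $X^{(n)}_0=0$. For $k\le n$ put
\[
x_k^n=\delta_k^{-1}X^{(n)}_{T_{k+1}},\qquad s_k=T_{k+1}/\delta_k^2\le\tau_k^{-20}.
\]
We say that $X^{(n)}$ is \emph{inside} at level $k$ if $|x^n_k|\le k^{-5}$, and \emph{outside} at level $k$ if $|(O_kx_k^n)_\perp|\ge k^3$.

On $\Omega_k$, Proposition \ref{layers}(2) and \eqref{scales} give, for $t\le T_{k+1}$,
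\begin{equation}\label{apriori}
|X^{(n)}_t|\le2ks_k^{1/4}\delta_k+CT_{k+1}M_k+C\sum_{k<j\le n}D_j\le\delta_k\big(\tau_k^{-4}+Ck^81_{\{k<n\}}\big).
\end{equation}
In particular $|x_k^n|\le Ck^8$ on $\Omega_k$, and $X^{(n)}$ is inside at level $n$ on $\Omega_n$.

\begin{lem}\label{step}
Let $k_0<k\le n\le n'$ and put $d_k=|x_k^n-x_k^{n'}|$. On $\Omega_k$ the following hold.
\begin{description}
\item[(1)] If $X^{(n)}$ is inside at level $k$, it is outside at level $k-1$. If it is outside at level $k$, it is inside at level $k-1$.
\item[(2)] We have $d_{k-1}\le Ck^8d_k$. If both $X^{(n)}$ and $X^{(n')}$ are outside at level $k$, then $d_{k-1}\le Ck^{-12}d_k$.
\end{description}
\end{lem}

\begin{proof}
Write $\tau=\tau_k$, $\eps=\delta_k/D_k$ and $z=(O_kx_k^n)_\perp$. Let $Y_s=A_k^{-1}X^{(n)}_{\delta_k^2s}$ for $s_k\le s\le\tau$. Then
\begin{equation}\label{ends}
Y_{s_k}=\big(z,\ \eps(O_kx_k^n)_3\big),\qquad O_kx^n_{k-1}=\Big(\frac{\delta_k}{\delta_{k-1}}Y_{\tau,\perp},\ k^8Y_{\tau,3}\Big).
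\end{equation}
We have $u_n=u_k$ for $t\ge T_{k+1}$. So by Proposition \ref{layers}(3), as long as $|Y_{s,3}|\le\tau$,
\[
dY_s=\big(U(s,Y_{s,\perp})e_3+E_k(s,Y_s)\big)ds+\big(dB^k_{s,\perp},\ \eps\,dB^k_{s,3}\big).
\]
Since $\eps\le\tau^{-20}$, this equation keeps $|Y_{s,3}|\le C$. It therefore holds on all of $[s_k,\tau]$.

(1) The first two components give $Y_{s,\perp}=z+B^k_{s,\perp}+O(\tau^{-2})$. Inserting this in the third gives $Y_{\tau,3}=\Phi_k(z)+O(\tau^{-2})$. Since $O_{k-1}O_ke_3=e_1$, it follows from \eqref{ends} that
\[
O_{k-1}x^n_{k-1}=k^8\Phi_k(z)e_1+O(\tau^{-1}).
\]
If $X^{(n)}$ is inside at level $k$, then $k^8|\Phi_k(z)|\ge k^4-Ck^3$. If it is outside, then $k^8|\Phi_k(z)|\le Ck^{-12}$ by \eqref{far}. This proves (1).

(2) Let $Y'$ be the process associated with $X^{(n')}$. The noise cancels in $Y-Y'$. On the slab $\{|y_3|\le\tau\}$ the drift has Lipschitz constant $Ce^{-\nu s/2}+\tau^{-3}$. So Gronwall's inequality gives $|Y_s-Y'_s|\le Cd_k$, and the first claim follows from \eqref{ends}.

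If both particles are outside, then
\[
|U(s,Y_{s,\perp})-U(s,Y'_{s,\perp})|\le Ck^{-20}e^{-\nu s/4}d_k .
\]
For $d_k\ge1$ this follows from \eqref{far} applied to each term. For $d_k\le1$ it follows from the gradient bound in \eqref{far} on the segment joining the two points. Hence $|Y_{\tau,3}-Y'_{\tau,3}|\le C(\eps+k^{-20}+\tau^{-2})d_k$, and \eqref{ends} gives the second claim.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{drift} gives (i) and the convergence of $u_n$ and $f_n$. By the Borel--Cantelli lemma, there is almost surely a $k_1>k_0$ such that $\Omega_k$ holds for all $k\ge k_1$. Fix such a Brownian path.

For $n\ge k_1$ the particle $X^{(n)}$ is inside at level $n$. So Lemma \ref{step}(1) shows that, for $k_1\le k\le n$,
\begin{equation}\label{parity}
X^{(n)}\text{ is inside at level $k$ if $n-k$ is even, and outside if $n-k$ is odd.}
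\end{equation}

Let $n\le n'$ have the same parity. Of any two consecutive levels between $k_1$ and $n$, there is one at which both particles are outside. So Lemma \ref{step}(2) gives $d_{k-2}\le Ck^{-4}d_k\le d_k/2$ for $k_1<k\le n$. For $k_1\le k\le n$ with $n-k$ even, we conclude that
\[
d_k\le Cn^82^{-(n-k)/2}.
\]
After time $T_{k+1}$ both particles follow the Lipschitz drift $u_k$, which vanishes for $t\ge1$. Before that time they obey \eqref{apriori}. Hence
\[
\sup_{t\ge0}|X^{(n)}_t-X^{(n')}_t|\le Ck^8\delta_k+C_kn^82^{-(n-k)/2},
\]
with $C_k$ independent of $n$ and $n'$. Letting $n\to\infty$ and then $k\to\infty$ shows that the even and the odd subsequences converge uniformly.

Call the limits $X^{\rm e}$ and $X^{\rm o}$. They are continuous and $\{\mathcal F_t\}$-adapted. They solve \eqref{SDE}, because $u_n\to u$ in $L^1(0,\infty;L^\infty)$ and $u(t,\cdot)$ is continuous for $t>0$. This proves (iii).

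Finally, \eqref{parity} passes to the limit. For even $k\ge k_1$ it gives
\[
|X^{\rm e}_{T_{k+1}}|\le k^{-5}\delta_k,\qquad |X^{\rm o}_{T_{k+1}}|\ge k^3\delta_k .
\]
So (ii) holds with $t_j=T_{2j+1}$ and $r_j=\delta_{2j}$, for $j\ge k_0$.
\end{proof}

\begin{cor}\label{fund}
For the drift $u$ of Theorem \ref{main}, the equation $\partial_t\Gamma+u\cdot\nabla\Gamma=\frac12\Delta\Gamma$ has two smooth solutions $\Gamma^{\rm e},\Gamma^{\rm o}$ on $(0,\infty)\times\R^3$. They are probability densities, they tend weakly to the Dirac mass at $0$ as $t\downarrow0$, and $\|\Gamma^{\rm e}(t_j)-\Gamma^{\rm o}(t_j)\|_1\to2$.
\end{cor}

\begin{proof}
By It\^o's formula, the laws of $X^{\rm e}_t$ and $X^{\rm o}_t$ solve the equation in the sense of distributions. They are smooth for $t>0$ because $u$ is. By (ii), their masses in the ball of radius $r_j$ at time $t_j$ tend to $1$ and to $0$ respectively.
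\end{proof}

\begin{rem*}
The fields $u_n$ are bounded in $L^2_tL^6_x$. So the density bounds of Qian and Xi \cite{QX} and the moment and tail bounds of \cite[Propositions 3.3 and 3.4]{LX} hold uniformly for $X^{(n)}$, and they pass to both limits. None of these estimates selects a solution.
\end{rem*}

\section{Conditional increment control}

In this section $f=0$. A vortex ring of unit size and large circulation $R$ travels a distance of order $R$ in unit time. We show that it carries a Brownian particle almost as far. The proof uses only a priori bounds and requires no stability of the ring. We use cylindrical coordinates $(r,\vartheta,z)$, and constants are independent of $R$.

\subsection{Axisymmetric flows}

Fix a nonzero axisymmetric $\eta_0\in C_c^\infty(\R^3)$ with $\eta_0\ge0$. Let $v_0\in L^2$ be the divergence-free field with $\curl v_0=r\eta_0e_\vartheta$. By the theorem of Ladyzhenskaya and of Ukhovskii and Yudovich, the datum $Rv_0$ generates a global smooth solution $u=Rv$, which is axisymmetric without swirl. We have $\curl v=r\eta e_\vartheta$, where $\eta(t)\in H^m$ for all $m$ and
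\begin{equation}\label{eta}
\partial_t\eta+u\cdot\nabla\eta=\nu\Delta\eta+\frac{2\nu}r\partial_r\eta .
\end{equation}

We use the following standard facts; see \cite{FS,GS} for them and for the theorem just quoted. The function $\eta$ stays nonnegative. Its $L^p(\R^3)$ norms do not increase for $1\le p\le\infty$. The impulse $\int r^2\eta\,dx$ is conserved. Finally,
\[
\|v\|_\infty\le C\|r^2\eta\|_1^{1/4}\|\eta\|_1^{1/4}\|\eta\|_\infty^{1/2}\le C .
\]
These facts give $\frac d{dt}\|v\|_2^2=-2\nu\int r^2\eta^2dx\ge-C$. So there is $t_0\in(0,1]$, independent of $R$, such that $c\le\|v\|_2\le\|v_0\|_2$ on $[0,t_0]$.

The first lemma says that the vorticity moves forward at full speed. Monotonicity identities like the one in its proof were used by Choi and Jeong \cite{CJ}.

\begin{lem}\label{speed}
On $[0,t_0]$ we have $\int v_z\eta\,dx\ge c$.
\end{lem}

\begin{proof}
We have $r\eta=\partial_zv_r-\partial_rv_z$ and $\partial_zv_z=-\partial_rv_r-v_r/r$. Integration by parts gives
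\begin{equation}\label{virial}
\int v_z\eta\,dx=\pi\int v_z(0,z)^2dz+2\pi\iint\frac{v_r^2}r\,dr\,dz .
\end{equation}
Regard $\eta$ as a function on $\R^4\times\R$, with $r$ the radius in $\R^4$. It is bounded in $L^1\cap L^\infty(\R^5)$, so its Newtonian potential $\phi\ge0$ satisfies $|\nabla\phi|\le C$. Moreover $v=\curl(r\phi e_\vartheta)$. Hence $v_r=-r\partial_z\phi$ and
\[
c\le\|v\|_2^2=\int r^2\phi\eta\,dx\le C\|\phi\|_\infty .
\]
It follows that $\sup_z\phi(r,z)\ge c$ for all $r$ in some interval of length $c$.

The function $\int\phi\,dz$ is the Newtonian potential in $\R^4$ of a nonnegative radial function. So it is largest at $r=0$, where it equals $\|\eta\|_1/(4\pi)\le C$. The inequality
\[
\sup_z\phi^{3/2}\le\tfrac32\Big(\int\phi\,dz\Big)^{1/2}\Big(\int|\partial_z\phi|^2dz\Big)^{1/2}
\]
then gives $\int|\partial_z\phi|^2dz\ge c$ on that interval. So the last term of \eqref{virial} is at least $c$.
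\end{proof}

The second lemma controls the singular term in \eqref{eta}, which is absent from the equation of a passive scalar.

\begin{lem}\label{axis}
Let $R\ge3$ and $m(t)=\|\nabla\eta\|_2^2+R^{-2}\|\partial_r\eta/r\|_2^2$. Then $\int_0^{t_0}m\,dt\le C$, and
\[
\Big|\int g\,\frac{\partial_r\eta}r\,dx\Big|\le C(\log R)\,m^{1/2}\|g\|_{H^1}\qquad\text{for all }g\in H^1(\R^3).
\]
\end{lem}

\begin{proof}
Integration by parts in $r$ and $z$ gives
\[
\int\eta\,\frac{\partial_r\eta}r\,dx=-\pi\int\eta(0,z)^2dz,\qquad
\int\Delta\eta\,\frac{\partial_r\eta}r\,dx=\Big\|\frac{\partial_r\eta}r\Big\|_2^2+\pi\int|\partial_z\eta(0,z)|^2dz .
\]
Testing \eqref{eta} with $\eta$ therefore gives $\int_0^{t_0}\|\nabla\eta\|_2^2dt\le C$. Testing it with $-\Delta\eta$ and using $\|u\|_\infty\le CR$ gives
\[
\frac d{dt}\|\nabla\eta\|_2^2+4\nu\|\partial_r\eta/r\|_2^2\le CR^2\|\nabla\eta\|_2^2 .
\]
This proves the first claim.

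On each plane $z={\rm const}$ we have the Sobolev inequality $\|g\|_{L^q(\R^2)}^2\le Cq\|g\|^2_{H^1(\R^2)}$ for $q\geq2$. H\"older's inequality with $q=2+\log(1/b)$ gives
\[
\|g\|_{L^2(\{r<b\})}^2\le Cb^2\log(1/b)\,\|g\|_{H^1}^2,\qquad 0<b\le\tfrac12 .
\]
Summing over dyadic $b$, we obtain $\|g/r\|_{L^2(\{r>1/R\})}\le C(\log R)\|g\|_{H^1}$. To finish, split the integral at $r=1/R$ and apply the Cauchy--Schwarz inequality to each part.
\end{proof}

\subsection{A lower bound for the increments}

\begin{thm}\label{second}
For every $\nu>0$ there are $c>0$, times $t_n\to0$ and smooth solutions $u_n$ of \eqref{NS} with $f=0$ and $\|u_n(0)\|_2\le1$, such that the solution $X^{(n)}$ of \eqref{SDE} with drift $u_n$ and $X^{(n)}_0=0$ satisfies
\[
\big|\E X^{(n)}_{t_n}\big|\ge c\,t_n^{1/4}|\log t_n|^{-3/2}.
\]
Consequently, if $h>\frac14$ and $p\ge1$, then \eqref{CIC} does not hold with one constant for all smooth unforced solutions with $\|u(0)\|_2\le1$.
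\end{thm}

\begin{proof}
Let $C_0$ be a large constant. Divide $[0,t_0]$ into $N=\lceil C_0\log^2R\rceil$ equal intervals. By Lemma \ref{axis}, one of them, say $[t',t'']$, has $\int_{t'}^{t''}m\,dt\le C/N$.

Let $\theta$ solve $\partial_t\theta+u\cdot\nabla\theta=\frac12\Delta\theta$ with $\theta(t')=\eta(t')$. The difference $g=\theta-\eta$ satisfies
\[
\partial_tg+u\cdot\nabla g-\tfrac12\Delta g=(\tfrac12-\nu)\Delta\eta-\frac{2\nu}r\partial_r\eta,\qquad g(t')=0 .
\]
The transport term drops out of the energy estimate, and Lemma \ref{axis} gives
\[
\frac d{dt}\|g\|_2^2+\|\nabla g\|_2^2\le C(\log R)\,m^{1/2}\|g\|_{H^1}\le\|g\|_2^2+\|\nabla g\|_2^2+C(\log^2R)\,m .
\]
So $\|g\|_2^2\le C/C_0$ on $[t',t'']$. If $C_0$ is large enough, Lemma \ref{speed} gives, on this interval,
\[
\int u_z\theta\,dx\ge R\Big(\int v_z\eta\,dx-\|v\|_2\|g\|_2\Big)\ge cR .
\]

Let $X^x$ solve \eqref{SDE} from $x$ at time $t'$. Then $\theta(t)$ is the density of the mixture of the laws of $X^x_t$ under the measure $\eta(t',x)\,dx$. Therefore
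\[
\int\eta(t',x)\,\E\big[X^x_{t''}-x\big]\cdot e_3\,dx=\int_{t'}^{t''}\!\!\int u_z\theta\,dx\,dt\ge\frac{cR}{\log^2R}.
\]
Since $\|\eta(t')\|_1\le C$, there is a point $x_0$ with $|\E X^{x_0}_{t''}-x_0|\ge cR/\log^2R$.

Now put $\kappa=R^2\|v_0\|_2^2$ and $\tilde u(t,x)=\kappa u(t'+\kappa^2t,x_0+\kappa x)$. This is a smooth unforced solution with $\|\tilde u(0)\|_2\le1$. The process $\tilde X_t=\kappa^{-1}(X^{x_0}_{t'+\kappa^2t}-x_0)$ solves \eqref{SDE} from the origin, with drift $\tilde u$ and a rescaled Brownian motion. At the time $t=(t''-t')/\kappa^2\asymp R^{-4}\log^{-2}R$ we obtain
\[
|\E\tilde X_t|\ge\frac c{R\log^2R}\ge c\,t^{1/4}|\log t|^{-3/2}.
\]
Let $R\to\infty$ along a sequence. The last assertion follows by taking $s=0$ in \eqref{CIC}.
\end{proof}

\begin{rem*}
For these drifts, Nash's inequality bounds the $L^2$ norm of the density of $X_s$ by $Cs^{-3/4}$. Hence $|\E X_t|\le C\int_0^t\|u(s)\|_2\,s^{-3/4}ds\le Ct^{1/4}$. So Theorem \ref{second} is optimal up to the logarithm, which we have not removed.
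\end{rem*}

\end{document}
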